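# A Summability-Free Convergence Theory for Deep Optimization in Compressive Sensing MRI

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive sensing MRI (CS-MRI) recovers an image from undersampled k-space data, often by minimizing a least-squares fidelity plus a nonconvex $\ell_p$ penalty. Liu et al. (2019) inserted a network into this minimization and based their convergence theorem on a relative error test. Later nonconvex theories admit additional errors under summability conditions. We show that this model needs neither. For all data and all real $p\in(0,1)$, it has finitely many critical points, even with a redundant transform or finite differences inside the penalty. Hence bounded iterates converge whenever the learned corrections tend to zero, however slowly. We also find the exact convergence threshold of the test that defines the algorithm of Liu et al., which differs from the test analyzed in their proof. Below this threshold the algorithm can cycle. Finally, we extend the convergence theory to their splitting model for Rician noise.

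## 1 Introduction

An MRI scan can be shortened by measuring only part of k-space. If the image is $A\alpha$, with a wavelet basis $A$ and a sparse code $\alpha\in\mathbb R^N$, the measurements approximate $PFA\alpha$. Here $F$ is the Fourier transform and $P$ is the sampling mask. Stacking real and imaginary parts gives a real matrix $B$, real data $y$, and the energy

$$\Phi(\alpha)=f(\alpha)+g(\alpha),\qquad f(\alpha)=\tfrac12\|B\alpha-y\|^2. \tag{1}$$

We allow the prior to have either the *power form* or the *quasi-norm form*,

$$g(\alpha)=\sum_i\lambda_i|(D\alpha)_i|^{p_i}\qquad\text{or}\qquad g(\alpha)=\lambda\|D\alpha\|_p. \tag{2}$$

The weights are positive, the exponents lie in $(0,1)$, and $D$ is any real matrix with $\ker B\cap\ker D=\{0\}$. The choice $D=I$ gives the model of Liu et al. (2019), under either customary reading of its $\ell_p$ term. Other choices give redundant wavelets and anisotropic $\ell_p$ total variation.

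### Related Works

Theorem 1 of Liu et al. (2019) asserts that their deep iteration converges to a critical point of $\Phi$, with square-summable proximal steps. The proof combines sufficient decrease with the Kurdyka–Łojasiewicz (KŁ) property, following Attouch et al. (2013). A companion paper (Liu et al. 2018) obtains subsequential convergence from a test on objective values, and full convergence from a relative error test.

The KŁ method has been extended to summable errors by Frankel et al. (2015). Qiu et al. (2024) treat smooth non-descent methods under summability conditions on the errors and their tails. Martin and Furieri (2024) characterize square-sum convergent learned optimizers as square-summable perturbations of gradient descent. Plug-and-play analyses restrict the denoiser instead, through its architecture (Pritchard and Parhi 2026) or through a residual bound combined with a continuation schedule (Chan et al. 2017). For general KŁ functions, errors that merely vanish do not suffice (Section 5).

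The closest structural results concern the power form with $D=I$. Bredies et al. (2015) used algebraic geometry to prove convergence of iterative thresholding, for rational $p$ and under finite basis injectivity. Hu et al. (2017) proved that the *local minimizers* are finite in number and isolated among critical points. Neither result excludes a continuum of saddle points in an undersampled problem, along which small perturbations could move the iterates forever.

### Contributions

- We prove that $\Phi$ has finitely many critical points, including degenerate saddles. No genericity, restricted isometry or rationality assumption is made.
- We strengthen the theorem of Liu et al. to a necessary and sufficient criterion. It permits arbitrary networks, non-monotone energies and errors that vanish arbitrarily slowly.
- We determine the exact convergence threshold of their original test in a natural step-size range, including the boundary case.
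- We prove finiteness and convergence for the Rician splitting energy, for which they state no theorem.

## 2 The Paradigm for CS-MRI

We keep the four modules of Liu et al. and relax the acceptance test. Write $Q=B^\top B$, $L=\|Q\|$, and
$$\operatorname{prox}_{\eta g}(z)=\arg\min_x\Big\{g(x)+\tfrac1{2\eta}\|x-z\|^2\Big\}.$$
Throughout, $\rho,\eta_1,\eta_2>0$ and $\eta_2L<1$.

**Fidelity Module:** Compute $u^{k+1}=\arg\min_u f(u)+\frac\rho2\|u-\alpha^k\|^2$.

**Data-driven Module:** Set $v^{k+1}=\mathcal N^k(u^{k+1})$. The networks $\mathcal N^k$ are arbitrary maps.

**Checking Module:** Form the proposal

$$\beta^{k+1}\in\operatorname{prox}_{\eta_1g}\Big(v^{k+1}-\eta_1\big(\nabla f(v^{k+1})+\rho(v^{k+1}-\alpha^k)\big)\Big). \tag{3}$$

Liu et al. define their algorithm with the first test below, whereas their Proposition 1 assumes the second:

$$\|v^{k+1}-\beta^{k+1}\|\le\varepsilon^k\|\beta^{k+1}-\alpha^k\|, \tag{T1}$$

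$$\|v^{k+1}-\alpha^{k}\|\le\varepsilon^k\|\beta^{k+1}-\alpha^k\|. \tag{T2}$$

Our test uses tolerances $\delta^k\ge0$, a cap $\bar\Phi\ge\Phi(\alpha^0)$, and any continuous $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$:

$$\Phi(\beta^{k+1})+\psi(\|\beta^{k+1}-\alpha^k\|)\le\Phi(\alpha^k)+\delta^k,\qquad \Phi(\beta^{k+1})\le\bar\Phi. \tag{T}$$

**Prior Module:** Let $\mathcal P(w)=\operatorname{prox}_{\eta_2g}(w-\eta_2\nabla f(w))$.

> **Algorithm 1.** Given $\alpha^0$, repeat for $k=0,1,\dots$
>
> 1. Compute $u^{k+1}$, $v^{k+1}$ and $\beta^{k+1}$.
> 2. Set $w^{k+1}=\beta^{k+1}$ if the proposal is accepted, and $w^{k+1}=\alpha^k$ otherwise.
> 3. Choose $\alpha^{k+1}\in\mathcal P(w^{k+1})$.

## 3 Theoretical Investigations

All proofs are in the Supplemental Materials. A point is *critical* if $0\in\partial\Phi(\alpha)$, where $\partial$ is the limiting subdifferential. We use two elementary properties.

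First, $\Phi$ is continuous, nonnegative and coercive, since $B\alpha$ and $D\alpha$ are bounded on its sublevel sets.

Second, $\mathcal P$ is *admissible* for $\Phi$. This means that its graph is closed, every fixed point $x\in\mathcal P(x)$ is critical, and for some $c_0>0$,

$$\Phi(\alpha)+c_0\|\alpha-w\|^2\le\Phi(w)\qquad\text{whenever }\alpha\in\mathcal P(w). \tag{4}$$

These facts follow from continuity, Fermat's rule and the descent lemma, with $c_0=\frac1{2\eta_2}-\frac L2$.

**Proposition 1.** *Every energy of the form (1)–(2) has finitely many critical points.*

**Proposition 2.** *Let $E\ge0$ be continuous and coercive with finitely many critical points, and let $\mathcal P$ be admissible for $E$. Fix $\psi$ and $\bar E$. For every $r>0$ there is $\delta>0$ with the following property. Suppose that, for all large $k$,*
$$\alpha^{k+1}\in\mathcal P(w^{k+1}),\qquad E(w^{k+1})\le\bar E,\qquad E(w^{k+1})+\psi(\|w^{k+1}-\alpha^k\|)\le E(\alpha^k)+\delta.$$
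*Then $\alpha^k$ and $w^k$ eventually stay within distance $r$ of a single critical point.*

**Remark 1.** Proposition 2 adapts classical compactness and level-crossing arguments (Meyer 1976; Benaïm et al. 2005). The main new ingredient is Proposition 1. Its idea is to follow a curve of critical points to a complex pole of the residual $y-B\alpha$. A coefficient $\xi$ and the power $\xi^{p-1}$ cannot both blow up there, which forces the leading term of the residual to be orthogonal to itself. For irrational $p$ the curve need not be algebraic, and Lemma 1 below supplies a substitute for the pole.

**Theorem 1.** *The following hold for Algorithm 1 with arbitrary networks, and even with arbitrary proposals $\beta^{k+1}$.*

*(i) If every accepted proposal satisfies (T) and $\delta^k\to0$, then $\alpha^k$ and $w^k$ converge to the same critical point of $\Phi$. Moreover, for every $n$,*
$$c_0\sum_{k<n}\|\alpha^{k+1}-w^{k+1}\|^2\le\Phi(\alpha^0)+\sum_{k<n}\delta^k.$$

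*(ii) For every $r>0$ there is $\delta>0$, depending only on $r,\Phi,\eta_2,\psi,\bar\Phi$, with the following property. If every accepted proposal satisfies (T) and $\limsup\delta^k<\delta$, then the iterates eventually stay within distance $r$ of a single critical point.*

*(iii) Under any acceptance rule, $\alpha^k$ and $w^k$ converge to a common limit if and only if $\{w^k\}$ is bounded and $\|w^{k+1}-\alpha^k\|\to0$. In that case the limit is critical, and all accepted proposals satisfy (T) for some $\bar\Phi$ and some $\delta^k\to0$.*

**Remark 2.** Under (T2), Proposition 1 of Liu et al. (2019) gives
$$\Phi(\beta^{k+1})\le\Phi(\alpha^k)-C^k\|\beta^{k+1}-\alpha^k\|^2,\qquad C^k=\tfrac1{2\eta_1}-\tfrac L2-\big(L+|\rho-\tfrac1{\eta_1}|\big)\varepsilon^k.$$
Their convergence argument uses $C=\inf_kC^k>0$. Both of their conclusions therefore follow from part (i) with $\psi(t)=Ct^2$ and $\delta^k=0$. Part (i) also allows, for example, $\delta^k=1/\log(k+2)$. By part (iii), tests of the form (T) capture every run with a common limit.

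**Remark 3.** For general $D$ the proximal map may be hard to evaluate. Theorem 1 uses only admissibility. It therefore remains true if $\mathcal P(w)$ is the set of all $\alpha$ satisfying (4) and $\operatorname{dist}(0,\partial\Phi(\alpha))\le c_1\|\alpha-w\|$, for a fixed $c_1>0$.

We now return to the proposals (3) and the original test (T1). Put
$$\theta=\eta_1\rho,\qquad M=(1-\theta)I-\eta_1Q.$$
A *two-pixel instance* has $B=(1,1)/\sqrt2$ and $g=\lambda\|\cdot\|_p^p$ or $g=\lambda\|\cdot\|_p$. It samples the zero frequency of the two-point Fourier transform, and $L=1$.

**Theorem 2.** *Run Algorithm 1 with test (T1).*

*(i) If $\varepsilon^k\le\varepsilon$ and $\theta-\varepsilon\|M\|\ge\frac12$, then for arbitrary networks $\alpha^k$ converges to a critical point, and $\sum_k\|\alpha^{k+1}-w^{k+1}\|^2<\infty$.*

*(ii) Let $\varepsilon^k=\varepsilon$ and $\theta-\varepsilon|1-\theta|<\frac12$. For either penalty, all $p,\lambda$, and every sufficiently small $\eta_2$, there are a two-pixel instance, a starting point and an affine network for which $\alpha^k$ alternates between two non-critical points. In this run $\|\alpha^{k+1}-w^{k+1}\|$ is a positive constant.*

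*In particular, suppose $\varepsilon^k=\varepsilon$ and $\eta_1(\rho+\frac12)\le1$. Convergence holds for all instances with $L\le1$, all starting points, all networks and all $\eta_2<1$ if and only if*
$$\eta_1\rho\ge\frac{1+2\varepsilon}{2+2\varepsilon}.$$

**Remark 4.** The values $\eta_1=\frac14$, $\rho=1$, $\varepsilon=\frac1{10}$ fall under part (ii), although $C^k=1.1$ when $L=1$. Thus the condition $C^k>0$ does not guarantee convergence under (T1).

When $Q$ is a projection, the test can be removed for denoisers of vanishing strength. This is the case if $A$ is orthogonal, $F$ is unitary and the mask is symmetric about the origin of k-space.

**Corollary 1.** *Let $Q^2=Q$ and $\eta_1=1/(1+\rho)$. If the network outputs $v^k$ are bounded and $\|v^k-u^k\|\to0$, then Algorithm 1 converges to a critical point when every proposal is accepted.*

## 4 CS-MRI with Rician Noise

Liu et al. model magnitude noise by $m(x)=\sqrt{(x+n_1)^2+n_2^2}$, taken entrywise. They alternate between a noisy image $z$ and a clean image $x$. After rescaling one weight, their two subproblems are the block minimizations of

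$$\Psi(z,x)=h(z,x)+g_1(z)+g_2(x),\qquad h(z,x)=\tfrac12\|Bz-y\|^2+\tfrac{\rho_1}2\|z-m(x)\|^2,$$

where $\rho_1>0$ and $B$ now represents $PF$. We regard $n_1,n_2$ as fixed vectors and assume that $n_2$ has no zero entry. We take $g_1,g_2$ in power form, with injective matrices $D_1,D_2$.

**Optimization Strategy:** Networks may propose any pair $(z,x)$, and test (T) is applied to $\Psi$. The prior module is one alternating proximal gradient sweep (Bolte et al. 2014):

$$z^+\in\operatorname{prox}_{\eta g_1}\big(z-\eta\nabla_zh(z,x)\big),\qquad x^+\in\operatorname{prox}_{\eta'g_2}\big(x-\eta'\nabla_xh(z^+,x)\big), \tag{5}$$

with $1/\eta=2(L+\rho_1)$ and $1/\eta'=2\rho_1(1+\max_j|z_j^+/n_{2j}|)$.

**Theorem 3.** *The energy $\Psi$ has finitely many critical points. All three parts of Theorem 1 hold for $\Psi$ and the module (5), with $c_0=\rho_1/2$.*

## 5 Ablation by Examples

The following examples, with freely chosen proposals, show why each ingredient of Theorem 1 is needed.

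**The exponent:** Take $f(x)=\frac14(x_1+x_2-Y)^2$ and $g=\lambda\|\cdot\|_1$, with $Y>2\lambda$. The segment $\{x\ge0:x_1+x_2=Y-2\lambda\}$ consists of minimizers, which $\mathcal P$ fixes. Proposals can traverse it back and forth forever with steps of size $O(1/k)$. They pass (T) with $\psi(t)=t^2$ and even summable tolerances. So the theorem fails at $p=1$.

**The quadratic fidelity:** In one dimension let $g=\lambda|x|^p$. Set $f=-\lambda x^p$ on $[1,2]$, and extend $f$ by its second-order Taylor polynomials at the endpoints. Then $f$ is convex with Lipschitz gradient, and $\Phi$ is a coercive KŁ function. For small $\eta_2$, $\mathcal P$ fixes all of $[1,2]$, and the same drift occurs. Hence the abstract assumptions of Liu et al. do not imply Theorem 1.

**The function $\psi$:** For large $y$, a two-pixel instance has global minimizers $(a,0)$ and $(0,a)$ with $a>0$. If $\psi\equiv0$, proposals may swap them forever.

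**The cap:** Take the two-pixel power model with $y=0$, and let $x_k=\sqrt{k+k_0}$ with $k_0$ large. Set $\alpha^k=x_k(1,-1)$ and $w^k=(x_k+\eta_2\lambda px_k^{p-1})(1,-1)$. Then $\alpha^k\in\mathcal P(w^k)$ and $w^{k+1}-\alpha^k\to0$, but the iterates are unbounded.

## 6 Conclusions

The $\ell_p$ energies considered here have finitely many critical points for all data. As a result, bounded deep iterations converge as soon as the learned corrections vanish. We also located the convergence threshold of the original test and treated the Rician splitting energy. Our results give no rate, and the limit need not be a local minimizer. Penalties on moduli of complex coefficients are not covered.

## Supplemental Materials

We use four published facts.

- **(F1)** A subset of $\mathbb R^n$ definable in the real exponential field is a finite union of real analytic cells (van den Dries and Miller 1994). If it is infinite, it therefore contains a nonconstant analytic arc. This covers finite systems of equations and inequalities built from polynomials and real powers.
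- **(F2)** For a dominant morphism from an irreducible $n$-dimensional complex variety to $\mathbb C^n$, the number of points in a general fiber equals the degree of the function field extension (Harris 1992, Proposition 7.16).
- **(F3)** The intersection of an affine variety $V$ with hypersurfaces of degrees $d_1,\dots,d_n$ has at most $d_1\cdots d_n\deg V$ isolated points (Heintz 1983).
- **(F4)** Let $K/K_0$ be a function field in one variable, of characteristic zero. If $\varphi\in K$ is transcendental over $K_0$, its zero and pole divisors both have degree $[K:K_0(\varphi)]$ over $K_0$. Nonzero algebraic elements have no zeros or poles (Stichtenoth 2009, Chapter 1). The completion at a place with residue field $\kappa$ is $K_0$-isomorphic to $\kappa((\tau))$ (Serre 1979, Chapter II).

### A lemma on poles

Let $\mathcal M$ be the field of germs of meromorphic functions at $t=0$, and let a prime denote $d/dt$. For a Laurent series $\varphi\in\kappa((\tau))$, let $\nu(\varphi)=-\operatorname{ord}_\tau\varphi$ be its pole order, with $\nu(0)=-\infty$.

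**Lemma 1.** *Let $K\subset\mathcal M$ be a field finitely generated over $\mathbb C$. Let $\sigma\in K\setminus\mathbb C$ and $X_1,\dots,X_q\in K\setminus\{0\}$. Let $\mathcal A\subset\mathbb R^q$ be a finite set of vectors $a$ satisfying $\sum_ia_iX_i'/X_i=0$. For every $\epsilon>0$ there are a field $\kappa\supset\mathbb C$ and a $\mathbb C$-embedding $K\to\kappa((\tau))$ such that*
$$\nu(\sigma)>0,\qquad\Big|\sum_ia_i\nu(X_i)\Big|\le\epsilon\,\nu(\sigma)\quad\text{for all }a\in\mathcal A.$$

Step 1 follows the differential-form argument of Ax (1971). Studying a variety through its vectors of pole orders is the viewpoint of Bieri and Groves (1984).

*Proof.* By adding generators to the list and padding the vectors with zeros, we may assume $K=\mathbb C(X_1,\dots,X_q)$. Let $n\ge1$ be its transcendence degree. The space $\Omega$ of Kähler differentials of $K/\mathbb C$ has dimension $n$ over $K$ and is spanned by the forms $dX_i/X_i$. Write $\omega(a)=\sum_ia_i\,dX_i/X_i$. These forms are closed.

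*Step 1: relations have constant coefficients.* Choose $b^1,\dots,b^l\in\mathcal A$ such that the $\omega(b^j)$ form a basis of $\Omega_0=\operatorname{span}_K\omega(\mathcal A)$. Differentiation induces a $K$-linear map $\Omega\to\mathcal M$ that annihilates $\Omega_0$. Hence $d\varphi\in\Omega_0$ implies $\varphi'=0$, that is, $\varphi\in\mathbb C$. In particular, $d\sigma\notin\Omega_0$.

For $a\in\mathcal A$ write

$$\omega(a)=\sum_{j\le l}\gamma_j\,\omega(b^j),\qquad\gamma_j\in K. \tag{6}$$

Exterior differentiation gives $\sum_jd\gamma_j\wedge\omega(b^j)=0$. Wedging with all basis forms but the $j$-th gives $d\gamma_j\wedge\omega(b^1)\wedge\dots\wedge\omega(b^l)=0$. Thus $d\gamma_j\in\Omega_0$, and so $\gamma_j\in\mathbb C$.

Add coordinate vectors $b^{l+1},\dots,b^{n-1}$ so that $\omega(b^1),\dots,\omega(b^{n-1}),d\sigma$ is a basis of $\Omega$. For a large integer $J$, put
$$Y_j=\prod_iX_i^{\lfloor Jb^j_i\rfloor}\quad(j<n),\qquad K_0=\mathbb C(Y_1,\dots,Y_{n-1}).$$
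The positive constants $C_1,C_2,C_3$ below do not depend on $J$.

*Step 2: a lower bound on the degree of $\sigma$.* Let $V$ be the irreducible affine variety with coordinate ring $\mathbb C[X_1,\dots,X_q,\sigma]$, and let $V^\circ$ be its open subset where all $X_i\ne0$. Choose a smooth point $o\in V^\circ$ at which the $n$ basis forms are independent. Near $o$ define $\ell_i=\log(X_i/X_i(o))$, with $\ell_i(o)=0$, and
$$\Gamma_J=\Big(\sum_i\tfrac{\lfloor Jb_i^1\rfloor}J\ell_i,\ \dots,\ \sum_i\tfrac{\lfloor Jb_i^{n-1}\rfloor}J\ell_i,\ \sigma-\sigma(o)\Big).$$

These maps vanish at $o$. As $J\to\infty$, they converge locally in $C^1$ to a map whose differential at $o$ is invertible. By the inverse function theorem there is $r>0$ such that, for all large $J$, $\Gamma_J$ has a holomorphic inverse on the polydisc of radius $r$. Consider the distinct points
$$\Gamma_J^{-1}\big(2\pi\mathrm i\,k_1/J,\dots,2\pi\mathrm i\,k_{n-1}/J,\,0\big),\qquad k_j\in\mathbb Z,\quad 0\le k_j<rJ/(2\pi).$$

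Since $Y_j=Y_j(o)\exp(J\Gamma_{J,j})$, the morphism $(Y,\sigma):V^\circ\to\mathbb C^n$ takes the same value at all these points and is locally biholomorphic at each. All nearby values therefore have at least $(rJ/2\pi)^{n-1}$ preimages. So the morphism is dominant, $K/K_0$ is a function field in one variable, and (F2) gives

$$[K:K_0(\sigma)]\ge C_1J^{n-1}. \tag{7}$$

*Step 3: an upper bound on the degrees of the $X_i$.* Suppose $X_i$ is transcendental over $K_0$. After clearing denominators, a fiber of $(Y,X_i)$ is cut out in $V^\circ$ by $n-1$ equations of degree $O(J)$ and one linear equation. By (F2) and (F3),

$$[K:K_0(X_i)]\le C_2J^{n-1}. \tag{8}$$

*Step 4: choosing the pole.* Sum over the places $\mathfrak p$ of $K/K_0$. By (F4), (7) and (8),
$$\sum_{\mathfrak p:\,\nu_{\mathfrak p}(\sigma)>0}\deg\mathfrak p\cdot\nu_{\mathfrak p}(\sigma)\ge C_1J^{n-1},\qquad\sum_{\mathfrak p}\deg\mathfrak p\sum_i|\nu_{\mathfrak p}(X_i)|\le2qC_2J^{n-1}.$$
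Hence some pole of $\sigma$ satisfies $\sum_i|\nu(X_i)|\le C_3\nu(\sigma)$, with $C_3=2qC_2/C_1$. Embed $K$ in its completion at this place. Since $Y_j\in K_0$, we have $\sum_i\lfloor Jb_i^j\rfloor\nu(X_i)=\nu(Y_j)=0$. Therefore
$$\Big|\sum_ib_i^j\nu(X_i)\Big|\le\frac1J\sum_i|\nu(X_i)|\le\frac{C_3}J\,\nu(\sigma).$$

Evaluate (6) on the derivation $d/d\tau$ and compare coefficients of $\tau^{-1}$. As the $\gamma_j$ are constants, this gives
$$\sum_ia_i\nu(X_i)=\sum_{j\le l}\gamma_j\sum_ib_i^j\nu(X_i).$$
The $\gamma_j$ do not depend on $J$ and $\mathcal A$ is finite, so a large $J$ proves the lemma. ∎

### Proof of Proposition 1

*Step 1: reduction to an arc.* There are finitely many sign patterns of $D\alpha$, so fix one. Let $I$ be its support and
$$W=\{d:(Dd)_i=0\text{ for all }i\notin I\}.$$
After changing the signs of some rows of $D$, the points with this pattern are those $\alpha\in W$ for which $\xi_i:=(D\alpha)_i>0$ for all $i\in I$. Put

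$$s=y-B\alpha,\qquad r_i=c_i\,G^{1-p_i}\xi_i^{p_i-1}\quad(i\in I). \tag{9}$$

In the power form, $c_i=\lambda_ip_i$ and $G=1$. In the quasi-norm form, $c_i=\lambda$, $p_i=p$ and $G=\|D\alpha\|_p$, except that we set $G=1$ if $I$ is empty.

Moving in a direction $d\in W$ does not change the entries of $D\alpha$ outside $I$. Hence the two-sided derivative of $\Phi$ along $d$ exists and is continuous on a full neighborhood of each point with this pattern. It equals the inner product of $d$ with any Fréchet subgradient, and thus with any limiting subgradient. Every critical point with this pattern therefore satisfies

$$\langle s,Bd\rangle=\sum_{i\in I}r_i(Dd)_i\qquad\text{for all }d\in W. \tag{10}$$

By (F1), it suffices to show that every analytic arc $\alpha(t)$ of solutions of (10) is constant. Since $\alpha'\in W$, the energy $\Phi$ is constant along the arc. In the quasi-norm form with $I\ne\emptyset$, this gives $\lambda G=\text{const}-\frac12\sum_js_j^2$. So in all cases $G$ is, along the arc, a polynomial of degree at most two in $s$.

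*Step 2: the residual is constant.* Suppose an entry $\sigma$ of $s(t)$ is nonconstant. Let $K$ be generated over $\mathbb C$ by the germs of the entries of $\alpha$ and of the $r_i$. It contains $G$, the $\xi_i$ and the entries of $s$. By (9),
$$\frac{r_i'}{r_i}+(1-p_i)\frac{\xi_i'}{\xi_i}-(1-p_i)\frac{G'}G=0\qquad(i\in I).$$

Apply Lemma 1 to these relations, with $\epsilon$ smaller than every $p_i$. Put $\bar\nu=\max_j\nu(s_j)\ge\nu(\sigma)>0$. Since $\nu(G)\le2\bar\nu$,
$$\nu(r_i)+(1-p_i)\nu(\xi_i)\le(2-2p_i+\epsilon)\bar\nu<(2-p_i)\bar\nu.$$
Thus at least one of $r_i$ and $\xi_i$ has pole order less than $\bar\nu$.

For an $\mathbb R$-linear functional $\Lambda:\kappa\to\mathbb R$, define
$$\hat\varphi=\Lambda\big(\text{coefficient of }\tau^{-\bar\nu}\text{ in }\varphi\big),\qquad\varphi\in K,$$
and apply this entrywise to vectors. Choose $\Lambda$ so that $\hat s\ne0$. The map $\varphi\mapsto\hat\varphi$ is $\mathbb R$-linear and annihilates constants. Consequently,

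$$\hat\alpha\in W,\qquad\hat s=-B\hat\alpha,\qquad\hat\xi_i=(D\hat\alpha)_i,\qquad\hat r_i\hat\xi_i=0. \tag{11}$$

Take the fixed real vector $d=\hat\alpha$ in (10) and apply this map. We obtain
$$-\|\hat s\|^2=\sum_{i\in I}\hat r_i\hat\xi_i=0,$$
a contradiction. So $s$ is constant, and so is $G$.

*Step 3: the arc is constant.* Differentiate (10) in $t$ and then take $d=\alpha'(t)$:
$$0=\sum_{i\in I}r_i'\xi_i'=-\sum_{i\in I}(1-p_i)\frac{r_i}{\xi_i}(\xi_i')^2.$$
Hence $D\alpha'=0$. Also $B\alpha'=-s'=0$, so $\alpha'=0$. ∎

### Proof of Proposition 2

Shrink $r$ so that distinct critical points are more than $2r$ apart. For $\delta\ge0$, let $\mathcal T_\delta$ be the set of triples $(x,w,x^+)$ with entries in $\{E\le\bar E\}$ such that
$$x^+\in\mathcal P(w),\qquad E(w)+\psi(\|w-x\|)\le E(x)+\delta.$$
These sets are compact and decrease to $\mathcal T_0$ as $\delta\downarrow0$. By admissibility,

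$$(x,w,x^+)\in\mathcal T_0\ \text{ and }\ E(x^+)\ge E(x)\quad\Longrightarrow\quad x=w=x^+\text{ is critical}. \tag{12}$$

By (12) and compactness, there is $\gamma>0$ such that every triple in $\mathcal T_\gamma$ with $E(x^+)\ge E(x)-\gamma$ has all three entries within $r$ of one critical point.

Choose a finite set $Z$ of non-critical values that meets every open subinterval of $[0,\bar E]$ of length $\gamma$. For $c\in Z$, the nested compact sets
$$\{(x,w,x^+)\in\mathcal T_\delta:E(x)\le c\le E(x^+)\},\qquad\delta>0,$$
have empty intersection by (12). We can therefore fix $\delta\in(0,\gamma]$ for which they are empty for all $c\in Z$.

For large $k$, the triple $(\alpha^k,w^{k+1},\alpha^{k+1})$ lies in $\mathcal T_\delta$. From then on, once the energy is below a level $c\in Z$, it stays below that level. Each step that lowers the energy by more than $\gamma$ crosses a level of $Z$, so there are only finitely many such steps.

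Every later triple lies within $r$ of one critical point. Consecutive triples share an entry, so this critical point never changes. ∎

### Proof of Theorem 1

A rejection gives $w^{k+1}=\alpha^k$. Hence, under the hypotheses of (i) or (ii), induction and (4) show that every $w^{k+1}$ satisfies (T) in place of $\beta^{k+1}$. Propositions 1 and 2 give (ii).

If $\delta^k\to0$, then (ii) applies for every $r>0$. The critical point is the same for all small $r$, so both sequences converge to it. Adding (4) and (T) and summing over $k$ gives the inequality in (i).

In (iii), necessity is immediate. Conversely, let $\{w^k\}$ be bounded and $w^{k+1}-\alpha^k\to0$. Set
$$\bar\Phi=\max\Big\{\Phi(\alpha^0),\ \sup_k\Phi(w^k)\Big\},\qquad\delta^k=\big[\Phi(w^{k+1})+\psi(\|w^{k+1}-\alpha^k\|)-\Phi(\alpha^k)\big]_+.$$
Then (T) holds for every accepted proposal. Uniform continuity of $\Phi$ on bounded sets gives $\delta^k\to0$, and (i) applies. ∎

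### Proof of Theorem 2

**Part (i).** Consider an accepted step and drop the indices. Put $d=\beta-\alpha$ and $\zeta=\theta d-M(v-\beta)$. The argument of the proximal map in (3) equals
$$z=\beta-\eta_1\nabla f(\beta)-\zeta.$$
By (T1), $\|\zeta-\theta d\|\le(\theta-\frac12)\|d\|$. The Cauchy–Schwarz inequality gives $\langle\zeta,d\rangle\ge\frac12\|d\|^2$, with equality only if $\zeta=d/2$.

The point $\beta$ minimizes $H(x)=g(x)+\frac1{2\eta_1}\|x-z\|^2$. Expanding the squares yields

$$\Phi(\alpha)-\Phi(\beta)=\big[H(\alpha)-H(\beta)\big]+\tfrac12\|Bd\|^2+\tfrac1{\eta_1}\big[\langle\zeta,d\rangle-\tfrac12\|d\|^2\big]. \tag{13}$$

All three terms are nonnegative. Thus $\Phi(\alpha^{k+1})\le\Phi(w^{k+1})\le\Phi(\alpha^k)$. The iterates are bounded, the energies have a common limit, and (4) gives $\sum_k\|\alpha^{k+1}-w^{k+1}\|^2<\infty$. Since $\mathcal P$ has a closed graph, every cluster point of either sequence is a fixed point of $\mathcal P$.

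By Theorem 1(iii), it remains to show that $d\to0$ along accepted steps. On these steps $v^{k+1}$ is bounded by (T1). Let $(\alpha,\beta,v)$ now be a cluster point of the corresponding triples. All the relations above pass to the limit, and $\Phi(\alpha)=\Phi(\beta)$. So (13) shows that $Bd=0$, that $\zeta=d/2$, and that both $\alpha$ and $\beta$ minimize $H$.

For any $x$, the derivative $\dot g(x)=\frac{d}{dt}g(tx)|_{t=1}$ exists. Each $x\in\{\alpha,\beta\}$ minimizes $H$ and is a fixed point of $\mathcal P$, so
$$\dot g(x)+\tfrac1{\eta_1}\langle x-z,x\rangle=0,\qquad\dot g(x)+\langle\nabla f(x),x\rangle=0.$$
Hence $x-z-\eta_1\nabla f(x)$ is orthogonal to $x$. Since $Bd=0$, this vector equals $d/2$ at $x=\beta$ and $-d/2$ at $x=\alpha$. Therefore $\|d\|^2=\langle d,\beta\rangle-\langle d,\alpha\rangle=0$.

**Part (ii).** For $x>0$ let $\phi(x)=g((0,x))$ and $T_\eta(x)=x+\eta\phi'(x)$. There are thresholds $b_\eta,\tau_\eta$ such that

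$$\operatorname{prox}_{\eta g}\big((z_1,T_\eta(x))\big)=\{(0,x)\}\quad\text{if }x>b_\eta\text{ and }0<z_1<\min\{\tau_\eta,T_\eta(x)\}. \tag{14}$$

For the power penalty this is the scalar thresholding formula (Marjanovic and Solo 2012), with
$$b_\eta=(2\eta\lambda(1-p))^{1/(2-p)},\qquad\tau_\eta=T_\eta(b_\eta)=\tfrac{2-p}{2-2p}\,b_\eta.$$

For the quasi-norm, take $b_\eta=0$ and $\tau_\eta=(2^{1/p}-1)\eta\lambda$. By symmetry, any proximal point satisfies $0\le x_1\le x_2$. On this cone, concavity gives $\|(x_1,x_2)\|_p\ge(2^{1/p}-1)x_1+x_2$, with equality at $x_1=0$. The resulting strictly convex minorant of the proximal objective is minimized at $(0,x)$. This proves (14).

By hypothesis, we can choose $t\in[-\varepsilon,\varepsilon]$ with $\mu:=\theta-t(1-\theta)\in(0,\frac12)$. Fix $b>b_{\eta_1}$ so close to $b_{\eta_1}$ that

$$T_{\eta_1}(b)-(1-2\mu)b<\tau_{\eta_1}. \tag{15}$$

For $a>b$ close to $b$, set
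$$\alpha^0=(a,0),\qquad\beta=(0,b),\qquad v=\beta+t(\beta-\alpha^0).$$
Choose $y$ so that $-\nabla f(v)=R_0(1,1)$, where $R_0=\phi'(b)+\mu b/\eta_1$. The argument in (3) is then
$$\big(T_{\eta_1}(b)-b+\mu(a+b),\ T_{\eta_1}(b)\big).$$
By (14) and (15), the proposal is $\beta$. It passes (T1) because $|t|\le\varepsilon$.

Next, $-\nabla f(\beta)=R(1,1)$ with $R=R_0+t(b-a)/2$. Define
$$\eta_2=\frac{a-b}{R-\phi'(a)}.$$
As $a\downarrow b$, the denominator tends to $\mu b/\eta_1>0$, so $\eta_2$ takes every sufficiently small positive value. The prior module applies $\operatorname{prox}_{\eta_2g}$ to
$$(\eta_2R,\ b+\eta_2R)=(\eta_2R,\ T_{\eta_2}(a)).$$

For $a$ close to $b$ we have $a>b_{\eta_2}$ and $0<\eta_2R<\tau_{\eta_2}$. In the power form, the last inequality holds because $\tau_\eta/\eta\to\infty$ as $\eta\to0$. In the quasi-norm form, it holds because (15) gives $R_0<(2^{1/p}-1)\lambda$. Hence $\alpha^1=(0,a)$ by (14). This point is not critical, since $\partial_2\Phi(0,a)\to-\mu b/\eta_1$ as $a\downarrow b$.

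The fidelity module is injective. We can therefore choose an affine network that maps its outputs at $(a,0)$ and $(0,a)$ to $v$ and to $v$ with its coordinates swapped. By symmetry the iterates alternate, and $\|\alpha^{k+1}-w^{k+1}\|=a-b$ for all $k$.

**The threshold.** If $L\le1$ and $\eta_1(\rho+\frac12)\le1$, then $\theta<1$ and $\|M\|\le1-\theta$. So (i) applies when $\theta-\varepsilon(1-\theta)\ge\frac12$, and (ii) applies otherwise. Rearranging gives the stated condition. ∎

### Proof of Corollary 1

Drop the indices and put $e=v-u$ and $d=\beta-\alpha$. The fidelity module gives $\nabla f(u)+\rho(u-\alpha)=0$. Since $\nabla f(\alpha)$ lies in the range of the projection $Q$, it follows that $u=\alpha-\eta_1\nabla f(\alpha)$. The argument in (3) is therefore
$$\alpha-\eta_1\nabla f(\alpha)+\eta_1(I-Q)e.$$
Comparing $\beta$ with $\alpha$ in the proximal problem and using $L\le1$ gives
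$$\Phi(\beta)\le\Phi(\alpha)-\tfrac\rho2\|d\|^2+\|e\|\|d\|\le\Phi(\alpha)-\tfrac\rho4\|d\|^2+\|e\|^2/\rho.$$

The sequence $u^k$ is bounded, hence so is $\alpha^k=u^{k+1}+\nabla f(u^{k+1})/\rho$, and hence so is $\Phi(\beta^{k+1})$. Theorem 1(i) applies with $\psi(t)=\rho t^2/4$ and $\delta^k=\|v^{k+1}-u^{k+1}\|^2/\rho$. ∎

### Proof of Theorem 3

*Finiteness.* Follow the proof of Proposition 1 with $\alpha=(z,x)$, $D=\operatorname{diag}(D_1,D_2)$, $G=1$ and $W=W_1\times W_2$. Put
$$s=y-Bz,\qquad e=z-m(x),\qquad q_j=\frac{x_j+n_{1j}}{m_j}\,e_j.$$
Equation (10) becomes

$$\langle s,Bd_1\rangle-\rho_1\langle e,d_1\rangle+\rho_1\langle q,d_2\rangle=\sum_{i\in I}r_i(Dd)_i\qquad\text{for all }d=(d_1,d_2)\in W. \tag{16}$$

By (F1), it again suffices to show that analytic arcs of solutions are constant.

Suppose an entry $\sigma$ of $(s,e)$ is nonconstant along an arc. Adjoin the $m_j$ to the field $K$ and apply Lemma 1 as before. Let $\bar\nu>0$ be the largest pole order among the entries of $(s,e)$, and choose $\Lambda$ so that $(\hat s,\hat e)\ne0$. As in (11),
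$$(\hat z,\hat x)\in W,\qquad\hat s=-B\hat z,\qquad\hat e=\hat z-\hat m,\qquad\hat r_i\hat\xi_i=0.$$

We claim that $\hat q_j\hat x_j=\hat e_j\hat m_j$ for every $j$. Recall that $m_j^2=(x_j+n_{1j})^2+n_{2j}^2$.

- If $\nu(x_j)\le0$, then $\nu(m_j)\le0$, and both sides vanish.
- If $\nu(x_j)>0$, then $m_j=\pm(x_j+n_{1j})+O(\tau)$ and $(x_j+n_{1j})/m_j=\pm1+O(\tau)$, with the same sign. Since $\nu(e_j)\le\bar\nu$, we get $\hat q_j=\pm\hat e_j$ and $\hat m_j=\pm\hat x_j$.

This proves the claim. Taking $d=(\hat z,\hat x)$ in (16) and applying $\varphi\mapsto\hat\varphi$ now gives
$$-\|\hat s\|^2-\rho_1\|\hat e\|^2=0,$$
a contradiction. So $s$ and $e$ are constant.

Differentiate (16) and take $d=(z',0)$. As in Step 3 of the proof of Proposition 1, we get $D_1z'=0$, so $z$ is constant. Then $m(x)=z-e$ is constant. Each $x_j$ can take at most two values, so it is constant too.

*Convergence.* The energy $\Psi$ is continuous, nonnegative and coercive. The gradient of $h$ in $z$ is $(L+\rho_1)$-Lipschitz. Its Hessian in $x$ is diagonal, with entries $\rho_1(1-z_jn_{2j}^2/m_j^3)$. At $z=z^+$ these are at most $1/(2\eta')$ in absolute value. The descent lemma for each block gives (4) with $c_0=\rho_1/2$.

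The step sizes are positive and continuous in $z^+$, so the map (5) has a closed graph. At a fixed point, the two proximal optimality conditions give $0\in\partial\Psi$, because the nonsmooth part is separable in $z$ and $x$. Thus (5) is admissible, and the proof of Theorem 1 applies unchanged. ∎
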